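# How Many Demand Clusters Can Dynamic Pricing Exploit?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a retailer who prices $n$ low-sale products over $T$ periods, where the products share $m$ unknown demand functions. Clustering is known to reduce the regret from order $\sqrt{nT}$ to order $\sqrt{mT}$ when the demand functions have a fixed gap and the horizon is long. We ask how large $m$ can be before this benefit disappears, when the cluster parameters are drawn from a density. For linear demand with $d$ covariates, equal traffic and equally likely clusters, the optimal regret is $\sqrt{mT}+\min\{nm^{2/(2d+3)},\sqrt{nT}\}$ up to logarithmic factors. Without covariates, each product therefore pays $m^{2/3}$ for its unknown membership, and at most about $(T/n)^{3/4}$ clusters can be exploited. We also determine the rate for arbitrary traffic and cluster sizes. Under a Zipf law it has a phase transition at the exponent $(\sqrt{17}-1)/2$. One policy attains all these rates without knowing anything about the clusters. For every set of demand functions, it matches a retailer who knows that set, up to logarithmic factors and an additive $n+\sqrt{mT}$.

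## 1. Introduction

Many products sold online receive too few visits for their demand to be estimated individually. Miao, Chen, Chao, Liu and Zhang (2022) document this at Alibaba and propose to cluster products by demand while pricing them. Suppose that $n$ products with equal traffic fall into $m$ clusters whose parameters are at least $\gamma$ apart. Their analysis gives regret $\tilde O(\sqrt{mT}+n^2\gamma^{-4})$, against $\tilde O(\sqrt{nT})$ for pricing each product alone.

This suggests that clustering pays whenever $m\ll n$. However, the gap must close as $m$ grows, because the parameters lie in a bounded set. Also, a low-sale product has only $H=T/n$ visits in which to reveal its cluster, and when $H\le n$ the second term of the bound is already of order at least $T$.

The simulations of Miao et al. suggest a way to pose the question without a gap. They draw the cluster parameters from a density and assign products to clusters at random. We call this a *random catalog*, and we ask: *what is the optimal regret for a random catalog, and how many clusters can a retailer exploit with $H$ visits per product?*

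### 1.1. Contributions of this paper

For equal traffic and $2\le m\le n$ equally likely clusters, we show that the optimal regret is

$$\tilde\Theta\Big(\sqrt{mT}+\min\big\{n\,m^{2/(2d+3)},\ \sqrt{nT}\big\}\Big).$$

This holds for linear or exponential demand with $d$ covariates. It also holds for a general link function with no covariates or with one categorical covariate. For $d=0$, clustering gives a polynomial gain exactly when $m$ is polynomially smaller than $\min\{n,H^{3/4}\}$. In that case the bounds of Miao et al. have $n^2m^4$ in place of $nm^{2/3}$, or $nm^2$ if the gap is known.

The exponent has a simple explanation for $d=0$. Experiments costing $b$ determine the slope of a demand curve to within $b^{-1/2}$. The remaining error costs $1/b$ per visit, so it can be tolerated for $b^2$ visits. Ordinary sales during those visits determine the height of the curve to within $1/b$. The unresolved parameters then occupy an area $b^{-3/2}$, which typically contains no other cluster once $b$ exceeds $m^{2/3}$.

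We extend this to arbitrary traffic and cluster sizes (Theorem 3). For long-tailed catalogs a second mechanism appears: the main cost can come from screening the largest cluster for rare products that imitate it.

Both results follow from a guarantee that holds for every catalog. Our *Split-and-Audit Pricing* (SAP) policy has regret bounded through a linear program in the demand functions, although it never solves that program (Theorem 1). The same program bounds from below the regret of any retailer who knows the demand functions and their frequencies (Theorem 2).

### 1.2. Literature review

**Related literature in dynamic pricing.** For one product, Broder and Rusmevichientong (2012) and Keskin and Zeevi (2014) establish the $\sqrt T$ rate. Our two-point lower bound adapts the former's idea of bounding information by regret. Harrison et al. (2012) and Cheung et al. (2017) study a known finite set of demand curves, and Zhao et al. (2024) and Chai et al. (2024) sharpen the dependence on covariates. We keep $d$ fixed and let the number of unknown curves grow.

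**Related literature in pricing with pooled data.** Miao et al. (2022) is the closest work. Bastani et al. (2022) learn a Gaussian prior shared by products, and Javanmard et al. (2024) adapt to deviations from one common parameter. To our knowledge, the optimal regret for a growing number of random clusters has not been studied.

**Related literature in multi-armed bandits.** Online clustering of bandits was introduced by Gentile et al. (2014). Li et al. (2025) obtain clustering costs of order $n\gamma^{-2}$ for a known gap and $n\gamma^{-5}$ for an unknown one. Ghosh et al. (2021) and Pal et al. (2023) refine groups in phases, as we do. Graf et al. (2025) give instance-dependent sample complexities for recovering two clusters. Our linear program is in the spirit of Graves and Lai (1997); see also Wagenmaker and Foster (2023). It differs in having a finite horizon and in trading regret between demand functions according to their frequencies.

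**Related literature in randomized algorithms.** We borrow randomly shifted grids from geometric approximation (Arora 1998). Our audit combines threshold sampling (Duffield et al. 2005) with the idea, due to Levin, of examining many items coarsely and a few precisely (see Berman et al. 2014).

### 1.3. Organization of the paper

Section 2 gives the model. Section 3 presents the policy and the bounds for a given catalog, and Section 4 treats random catalogs. Section 5 concludes. All proofs are in the E-Companion.

## 2. Problem Formulation

In each period $t\in[T]$, the retailer observes covariates $x_{i,t}=(1,z_{i,t})$ for every product $i\in[n]$, where $z_{i,t}\in\mathbb R^d$ and $\|z_{i,t}\|\le1$. The covariates are i.i.d. with a known law $\nu$. The retailer sets prices in $[\underline p,\overline p]$, where $0\le\underline p<\overline p$.

One customer then views product $i$ with unknown probability $q_i$, independently of everything else. At covariate $x$ and price $p$, the customer buys with probability $\mu(\alpha_i^\top x+\beta_ip)$. The link $\mu$ is known, and $\theta_i=(\alpha_i,\beta_i)$ lies in a known compact set $\Theta\subset\mathbb R^{d+2}$. The horizon $T\ge2$ is known. We assume $q_iT\ge1$ for all $i$, so $n\le T$.

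Let $r_\theta(x,p)=p\,\mu(\alpha^\top x+\beta p)$, and let $p_\theta(x)$ be its maximizer. The regret $R^\pi(T)$ of a policy $\pi$ is its expected revenue loss relative to pricing every product $i$ by $p_{\theta_i}$.

**Cluster of products.** A *catalog* is a list $\theta^1,\dots,\theta^m\in\Theta$. Product $i$ belongs to cluster $j(i)$ and has $\theta_i=\theta^{j(i)}$. We write $\mathcal N_j=\{i:j(i)=j\}$ and $\tilde q_j=\sum_{i\in\mathcal N_j}q_i$. Under *random assignment*, the labels $j(i)$ are i.i.d. with probabilities $w_1\ge\dots\ge w_m>0$, and the regret is averaged over them.

**Distances between demand functions.** For $\theta,\vartheta\in\Theta$ and $\xi=(\xi_\alpha,\xi_\beta)$, define

$$\Delta(\theta,\vartheta)^2=\mathbb E_\nu\big(p_\theta(x)-p_\vartheta(x)\big)^2,\qquad \|\xi\|_\theta^2=\xi^\top\Sigma_\theta\,\xi=\mathbb E_\nu\big(\xi_\alpha^\top x+\xi_\beta\,p_\theta(x)\big)^2 .$$

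The first compares optimal prices. The second measures the difference that ordinary sales at the prices $p_\theta$ reveal. The triangle inequality gives

$$\|\xi\|_\theta\le\|\xi\|_\vartheta+\|\xi\|\,\Delta(\theta,\vartheta).\tag{1}$$

We also set

$$W_H(\theta,\vartheta)=\Delta(\theta,\vartheta)^2\min\{H,\|\theta-\vartheta\|_\theta^{-2}\}.$$

Roughly, this is what a product of type $\vartheta$ loses when priced as $\theta$, before its sales expose the mistake or its $H$ visits run out.

**The membership cost.** For $H>0$, let $\phi(H)$ be the minimum of $\sum_jw_jy_j$ over $y\in\mathbb R_+^m$ subject to

$$\|\theta^j-\theta^k\|^2y_j+\frac{y_j+y_k}{W_H(\theta^j,\theta^k)}\ge1\quad\text{for all ordered pairs with }\Delta(\theta^j,\theta^k)>0.\tag{2}$$

We call such a $y$ *$H$-feasible*. Think of $y_j$ as the regret of one product in cluster $j$. Either that product experiments enough to exclude $\theta^k$, or one of the two types bears the cost of confusion. An $H$-feasible $y$ is feasible for every smaller horizon, and $2y$ is $2H$-feasible. Hence

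$$\phi\text{ is nondecreasing and }\phi(2H)\le2\phi(H).\tag{3}$$

Throughout, $c$ and $C$ are positive constants depending only on $d,\mu,\nu,\Theta$ and the price range. In Section 4 they may also depend on the density and the Zipf exponent. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\log(mT)$.

## 3. Pricing Policy and Main Results

### 3.1. Description of the pricing policy

The policy maintains disjoint groups of products. Each group $S$ has a pricing rule $p_\vartheta$, an *epoch* $h$ and an *experiment level* $b$. Put $\Lambda=20\lceil\log_2T\rceil$ and $\epsilon=1/(256\Lambda)$. Let $\Theta_0\subset\Theta$ be a $T^{-2}$-net of size at most $CT^{2d+4}$. The constants $C_1,C_2\ge1$ are fixed in Lemmas 2 and 4.

**Measuring a product.** A measurement with accuracy $\eta$ uses the product's next $\lceil C_1\Lambda\eta^{-2}\rceil$ views. It returns the point $\hat\theta_i\in\Theta_0$ whose purchase probabilities best fit these observations in least squares. A *free* measurement charges $p_\vartheta(x)$. A *paid* measurement charges $\underline p$ or $\overline p$ according to fair coin flips.

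**Splitting a group.** For a split with radius $r$, put $\omega=r/(2\sqrt{d+2})$ and measure every member with accuracy $\omega/((d+2)\Lambda)$. A free split uses free measurements and $M=\Sigma_\vartheta^{1/2}$. A paid split uses paid measurements and $M=I$. Draw a uniformly shifted grid of cubes of side $\omega$, and partition the members by the cube containing $M\hat\theta_i$. Each part inherits $(\vartheta,b,h)$.

**Auditing a group.** An audit estimates the function

$$V(\theta)=h\sum_{i\in S}\Delta(\theta,\theta_i)^2,$$

which measures the loss from pricing all of $S$ by $p_\theta$ for $h$ views each. Put $\lambda=\sqrt{h/|S|}$ and $\tau_i=\sqrt{U_i/\lambda}$, with independent uniform $U_i\in(0,1)$. Take a paid measurement of each $i\in S$ with accuracy $(\tau_i+h^{-1/2})/2$, and set

$$\hat V(\theta)=h\sum_{i\in S}\psi_i\big(\Delta(\theta,\hat\theta_i)\big),\qquad\psi_i(a)=\max\{a^2,1/\lambda\}\,\mathbf 1\{a\ge\tau_i\}.$$

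The *tolerance* of the audit is $A=C_2\Lambda\big(|S|+\sqrt{h|S|}\big)$.

A split or audit ends when all members have supplied their views. Members that finish early are priced by $p_\vartheta$. Groups do not wait for one another.

> **Algorithm 1. The SAP Algorithm**
>
> **Step 0. Initialization.** After each period $2,4,8,\dots$, the products that have at least $\Lambda$ views and no class yet form a new *class*. Until then their prices are arbitrary. Give the class any $\vartheta\in\Theta_0$ and $b=h=1$. Make a paid split with radius 1, and send each part to Step 1.
>
> **Step 1. Free Split.** Make a free split with radius $h^{-1/2}$. Send each part to Step 2.
>
> **Step 2. Audit.** Audit the group, and let $\hat\vartheta$ minimize $\hat V$ over $\Theta_0$. If $\hat V(\hat\vartheta)\le\epsilon b|S|+2A$, the group *passes*: set $\vartheta\leftarrow\hat\vartheta$ and $h\leftarrow2h$, and go to Step 1. Otherwise it *fails* and goes to Step 3.
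>
> **Step 3. Paid Split.** Set $b\leftarrow2b$ and make a paid split with radius $b^{-1/2}$. Send each part to Step 2.

The policy does not use $m$, $w$, $q$ or a gap. For fixed $d$ it runs in polynomial time, given evaluations of $\mu$, $p_\theta$, $\Delta$ and $\Sigma_\theta$.

### 3.2. Theoretical performance of the SAP algorithm

**Assumption A.** The following hold for all $\theta\in\Theta$, all $x$ in the support of $\nu$ and all $p\in[\underline p,\overline p]$.

1. The maximizer $p_\theta(x)$ is interior and is $L_0$-Lipschitz in $\theta$, where $L_0\ge1$. The loss $r_\theta(x,p_\theta(x))-r_\theta(x,p)$ lies between $c\,(p-p_\theta(x))^2$ and $C(p-p_\theta(x))^2$.
2. On a compact interval containing all values $\alpha^\top x+\beta p$, the link is twice continuously differentiable, with $\dot\mu>0$ and $0<\mu<1$.
3. The matrix $\mathbb E_\nu xx^\top$ is positive definite.

These conditions are stronger than those of Miao et al. (2022), mainly because they allow nonstochastic covariates. On the other hand, we assume no separation between clusters.

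**Theorem 1.** *Under Assumption A, for every catalog and under random assignment,*

$$R^{\rm SAP}(T)\le C\log^6T\Big(n+\sum_{i=1}^n\phi(q_iT)+\mathbb E\sum_{j=1}^m\sqrt{\tilde q_jT}\Big).$$

*For a fixed assignment, the bound holds with $\sum_i\phi(q_iT)$ replaced by $\sum_iy_{j(i)}$, for any $y$ that is $(T\max_iq_i)$-feasible.*

**Theorem 2.** *Under Assumption A, for every catalog and under random assignment, every policy has $R^\pi(T)\ge c\sum_i\phi(q_iT)$. This includes policies that know the catalog, $w$ and $q$.*

The main step in Theorem 1 is that a failed audit justifies the experiment that follows it. Either half of the group is already losing as much as the experiment costs, or every solution of (2) must spend that much on the group, up to logarithmic factors. The shifted grids keep each cluster in a bounded expected number of groups, which controls the cost of the audits.

**Remark 1. (The value of knowing the catalog)** Since $\sum_j\sqrt{\tilde q_j}\le\sqrt m$, the two theorems give $R^{\rm SAP}(T)\le C\log^6T\,(R^\pi(T)+n+\sqrt{mT})$ for every catalog and every policy $\pi$ designed for it.

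**Remark 2. (Comparison with gap bounds)** If the gap is $\gamma$, the constant vectors $\gamma^{-2}$ and $L_0\sqrt H$ both satisfy (2). Thus $\phi(H)\le\min\{\gamma^{-2},L_0\sqrt H\}$. The next section shows that the first of these bounds is typically far from tight.

## 4. Results for Random Catalogs

### 4.1. The optimal regret

Let $m\ge2$, and let $\theta^1,\dots,\theta^m$ be i.i.d. with a density $f$ on $\Theta$. We assume that $f$ is bounded, and bounded away from zero on some ball. Products are assigned at random, independently of the catalog, and regret is now averaged over the catalog too. The lower bound needs one more condition.

**Assumption B.** For each $\theta\in\Theta$ there is $g(\theta)\in\mathbb R^{d+1}$ with $p_\theta(x)=g(\theta)^\top x$ for $\nu$-almost every $x$.

This holds for linear demand, where $p_\theta(x)=-\alpha^\top x/(2\beta)$, and for exponential demand, where $p_\theta(x)=-1/\beta$. It holds for every link when $\nu$ has $d+1$ support points, which covers $d=0$ and a categorical covariate. It generally fails for logistic demand with continuous covariates. There we claim only Theorems 1 and 2 and the upper bound below.

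Write $v=b^{-1/2}h^{-(d+1)/2}$ and

$$F(j,k,b,h)=\min\Big\{jw_j\,b\,\min(1,kv),\ \ kw_k\,\frac hb\,\min(1,jv)\Big\}.$$

Up to a constant, $v$ is the probability that one cluster imitates another through $b$ experiments and $h$ ordinary views. The first term is the cost of screening the clusters of rank about $j$ that have an imitator of rank about $k$. The second is the cost of mispricing the imitators instead.

Let $\Psi(H)$ be the maximum of $F$ over integers $1\le j\le m$ and $2\le k\le m$, and reals $1\le b\le\sqrt h\le\sqrt H$.

**Theorem 3.** *Let $\mathcal R=\sum_i\Psi(q_iT)+\mathbb E\sum_j\sqrt{\tilde q_jT}$. Under Assumption A, $R^{\rm SAP}(T)=\tilde O(n+\mathcal R)$. Under Assumptions A and B, every policy has $R^\pi(T)\ge c\mathcal R$, even if it knows $f$, $m$, $w$ and $q$.*

In the rest of this section, Assumptions A and B hold, $q_i=1/n$ and $H=T/n$.

### 4.2. Equally likely clusters

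**Corollary 1.** *If $w_j=1/m$ and $2\le m\le n$, the optimal regret is*

$$\tilde\Theta\Big(\sqrt{mT}+n\min\big\{m^{2/(2d+3)},\sqrt H\big\}\Big),$$

*and SAP attains it.*

Clustering therefore improves on $\sqrt{nT}$ by a polynomial factor exactly when $m$ is polynomially smaller than $\min\{n,H^{(2d+3)/4}\}$. For $d=0$ and $H\le n$, the second term is always the larger one.

**Remark 3. (Comparison with confidence balls)** The gap of a random catalog is typically of order $m^{-2/(d+2)}$. A bound of the form $n\gamma^{-2}$ therefore gives $m^{4/(d+2)}$ per product.

Separating only the typical clusters by Euclidean confidence balls is also too expensive. The radius used by Miao et al. is at least $c\lambda_{\min}(G_i)^{-1/2}$, where $G_i=I+\sum_t(x_t,p_t)(x_t,p_t)^\top$ sums over the views of product $i$. Testing $G_i$ on the vector $(g(\theta_i),-1)$ gives

$$\lambda_{\min}(G_i)\le1+\sum_t\big(p_t-p_{\theta_i}(x_t)\big)^2 .$$

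Reaching a small radius $r$ thus costs at least $cr^{-2}$. By packing, at least half of the clusters lie within $Cm^{-1/(d+2)}$ of another. Shrinking the balls to this size costs $m^{2/(d+2)}$ per product. For $d=0$ this is $m$, against the optimal $m^{2/3}$.

### 4.3. Long-tailed catalogs

**Corollary 2.** *Let $w_j\propto j^{-s}$ with $s>1$, and let $m\ge\max\{2,n,H^{(2d+3)/4}\}$. The optimal regret is $\tilde\Theta\big(nH^\kappa+n^{\max\{1/s,1/2\}}\sqrt H\big)$, and SAP attains it. For $d\ge1$,*

$$\kappa=\max\Big\{0,\ \frac12-\frac{(2d+3)(s-1)}4\Big\}.$$

*For $d=0$, with $s^*=(\sqrt{17}-1)/2$,*

$$\kappa=\begin{cases}(5-3s)/4,&1<s\le s^*,\\ (2-s)/(4+s),&s^*\le s\le2,\\ 0,&s\ge2.\end{cases}$$

Consider $d=0$. Below $s^*$, the membership cost comes from clusters of rank about $H^{3/4}$, which are too crowded to benefit from pooling. Between $s^*$ and 2, the maximum in $\Psi$ is reached, up to a constant, at $j=1$. The cost then comes from the rare demand curves that pass close to the optimal price and sales of the largest cluster.

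## 5. Conclusion

We determined the optimal regret of clustered pricing for random catalogs, up to logarithmic factors and an additive constant per product. The number of clusters worth distinguishing is limited by the traffic per product, and it is larger than gap-based bounds indicate.

The results are theoretical. We have not optimized the logarithmic factors or tested SAP on data. Natural next steps are nonstochastic covariates, the sharp dependence on $d$, and the optimal rate when Assumption B fails.

# E-Companion

## EC.1. Proof of Theorem 1

We may assume that $T$ exceeds a large constant. Fix the assignment, continue the arrivals beyond period $T$, and condition on an arrival sequence in the event $\mathcal E$ of Lemma 1. The complement of $\mathcal E$ and the views before products enter a class cost at most $Cn\Lambda$.

Fix a class $\mathcal C$. Put $N=|\mathcal C|$, $n_j=|\mathcal C\cap\mathcal N_j|$ and $H=T\min_{i\in\mathcal C}q_i$. Let $y$ be $H$-feasible, and write $y(S)=\sum_{i\in S}y_{j(i)}$.

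Let $\bar h$ be the largest power of two not exceeding $H$. The free split in epoch $\bar h$ requires at least $\Lambda^3H$ views per member. By Lemma 1, a member has at most $28H+\Lambda$ views by period $T$. It therefore suffices to run every group to the end of epoch $\bar h$, counting regret only up to period $T$.

**An idealized run.** Whenever a measurement violates the conclusion of Lemma 2, replace its output by $\theta_i$. Whenever an audit violates (EC.6) of Lemma 4, replace $\hat V$ by $V$. In this idealized run, Lemma 3 shows that every audited group satisfies

$$\|\theta_i-\theta_k\|\le b^{-1/2},\qquad\|\theta_i-\theta_k\|_\vartheta\le h^{-1/2}\qquad(i,k\in S).\tag{EC.1}$$

At a failed audit, Lemma 4 and (EC.1) give $\epsilon b|S|/32<V(\theta_i)\le L_0^2h|S|/b$ for $i\in S$. Hence $b\le T$ throughout, and every accuracy used is at least $1/T$. Each product takes part in at most $\Lambda$ splits and $\Lambda$ audits.

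By Lemmas 2 and 4, the probability of any replacement in any class is at most $3n\Lambda T^{-4}\le1/T$. It is therefore enough to bound the regret of the idealized run.

**Accounting.** Let $\vartheta_{i,h}$ be the parameter of product $i$'s pricing rule in epoch $h$, and let $b_i$ be its final level. Define

$$X=\sum_{i\in\mathcal C}\ \sum_{h=1,2,4,\dots,\bar h}h\,\Delta(\vartheta_{i,h},\theta_i)^2,\qquad Y=\sum_{i\in\mathcal C}b_i,\qquad Z=\sum_{\text{audits}}A .$$

A view priced by $p_\vartheta$ has conditional expected regret at most $C\Delta(\vartheta,\theta_i)^2$, and any view has regret at most $\overline p$. Lemmas 1 and 4 bound the numbers of views as follows.

- A paid split at level $b$ lasts at most $C\Lambda^3b$ views per member.
- A free split in epoch $h$ lasts at most $C\Lambda^3h$ views per member.
- An audit lasts at most $C\Lambda h$ views per member, and its expected total number of paid views is at most $C\Lambda A$.

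So the regret of the class is at most $C\Lambda^3\,\mathbb E[X+Y+Z]$.

Every rule after the first comes from a passed audit, after which $h$ doubles. By Lemma 4,

$$X\le CN+32\sum_{\text{passed}}(\epsilon b|S|+3A)\le CN+Y/8+96Z.\tag{EC.2}$$

Next, $Y=N+\sum_{\text{failed}}b|S|$. A product fails at most once at each level $b$, and the powers of two below any $a$ sum to at most $2a$. Summing Lemma 5 over the failed audits gives

$$Y\le N+4X+768\,\epsilon^{-1}\Lambda\,y(\mathcal C).\tag{EC.3}$$

Substituting (EC.2) into (EC.3), we obtain $X+Y\le C\big(N+Z+\Lambda^2y(\mathcal C)\big)$.

**The audits.** Say that a group has generation $l$ if it results from $l$ splits, so $l\le\Lambda$. Groups of one generation are disjoint, and each group is audited at most once. Let $K_{j,l}$ count the groups of generation $l$ that meet $\mathcal N_j$. Each split uses a fresh shift, so Lemma 3 gives $\mathbb EK_{j,l}\le e^{2l/\Lambda}\le e^2$.

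Within generation $l$, the Cauchy–Schwarz inequality gives

$$\sum_S\sqrt{|S|}\le\sum_j\sum_S\sqrt{|S\cap\mathcal N_j|}\le\sum_j\sqrt{K_{j,l}\,n_j}.$$

Hence $\mathbb EZ\le C\Lambda^2\big(N+\sum_j\sqrt{Hn_j}\big)$, and the regret of the class is at most

$$C\Lambda^5\Big(N+y(\mathcal C)+\sum_j\sqrt{Hn_j}\Big).\tag{EC.4}$$

**Summing over classes.** There are at most $\Lambda$ classes, and $Hn_j\le T\sum_{i\in\mathcal C\cap\mathcal N_j}q_i$. The last sums in (EC.4) therefore add up to at most $\sum_j\sqrt{\Lambda\tilde q_jT}$. This proves the claim for a fixed assignment.

The classes depend only on the arrivals. Under random assignment, choose for each class an optimal solution $y$ of (2) at its horizon $H$. Then $\mathbb E\,y(\mathcal C)=N\phi(H)\le\sum_{i\in\mathcal C}\phi(q_iT)$, which proves the first claim. $\square$

We now prove the lemmas. If $J$ is a sum of independent $[0,1]$-valued variables, Markov's inequality applied to $2^J$ and $e^{-J}$ gives

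$$\mathbb P\big(\tfrac12\mathbb EJ-u\le J\le2\mathbb EJ+u\big)\ge1-2^{1-u}.\tag{EC.5}$$

**Lemma 1.** *There is an event $\mathcal E$, determined by the arrivals and of probability at least $1-1/T$, on which the following hold within periods $1,\dots,T$.*

*(a) Product $i$ has at most $2q_iT+\Lambda$ views, of which at most $11\Lambda$ occur while it has no class.*

*(b) The values $q_i$ within a class differ by a factor of at most 14.*

*(c) If a split or audit requests at most $K$ views from each member, then each member has at most $C(K+\Lambda)$ views during it.*

*Proof.* Let $\mathcal E$ be the event that, for every product $i$ and interval $I\subset[T]$, the number of views of $i$ in $I$ lies between $q_i|I|/2-\Lambda/4$ and $2q_i|I|+\Lambda/4$. Its probability follows from (EC.5) and a union bound.

A product entering a class after period $t$ has at least $\Lambda$ views by $t$ and fewer by $t/2$. Thus $3\Lambda/8\le q_it\le5\Lambda$. Similarly, a product that never enters has $q_iT\le5\Lambda$. This gives (a) and (b).

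While an operation is unfinished, some member $i$ has had fewer than $K$ views in it. The elapsed interval then satisfies $q_i|I|\le2K+\Lambda/2$, and (c) follows from (b). $\square$

**Lemma 2.** *Let $C_1$ be large enough and $\eta\ge1/T$. With conditional probability at least $1-T^{-4}$, a free measurement satisfies $\|\hat\theta_i-\theta_i\|_\vartheta\le\eta$. With the same probability, a paid measurement satisfies $L_0\|\hat\theta_i-\theta_i\|\le\eta$.*

*Proof.* The $K$ observations are conditionally i.i.d. For one observation, let $D$ be the purchase indicator and $\mu_\theta$ the purchase probability under $\theta$. Put $e_\theta=(D-\mu_\theta)^2-(D-\mu_{\theta_i})^2$. Then $|e_\theta|\le1$, its mean is $\mathcal L(\theta)=\mathbb E(\mu_\theta-\mu_{\theta_i})^2$, and $\mathbb Ee_\theta^2\le4\mathcal L(\theta)$.

By Bernstein's inequality and a union bound, with probability at least $1-T^{-4}$ the sample mean of $e_\theta$ is within $\mathcal L(\theta)/2+C\Lambda/K$ of $\mathcal L(\theta)$ for all $\theta\in\Theta_0$. Hence

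$$\mathcal L(\hat\theta_i)\le3\min_{\Theta_0}\mathcal L+C\Lambda/K\le C\big(T^{-4}+\eta^2/C_1\big).$$

For a free measurement, $\mathcal L(\theta)\ge c\|\theta-\theta_i\|_\vartheta^2$ by A-2. For a paid one, the price is independent of $x$ and has positive variance, so A-2 and A-3 give $\mathcal L(\theta)\ge c\|\theta-\theta_i\|^2$. $\square$

**Lemma 3.** *Suppose the measurements in a split with radius $r$ are accurate. Then $\|M(\theta_i-\theta_k)\|\le r$ within each part. The expected number of parts meeting a given cluster is at most $e^{2/\Lambda}$.*

*Proof.* Let $\eta=\omega/((d+2)\Lambda)$. The first claim holds because $\sqrt{d+2}\,\omega+2\eta\le r$. The points $M\hat\theta_i$ from cluster $j$ lie in the axis-parallel cube of side $2\eta$ centered at $M\theta^j$. On average this cube meets $(1+2\eta/\omega)^{d+2}\le e^{2/\Lambda}$ grid cells. $\square$

**Lemma 4.** *Let $h\le T$ and let $C_2$ be large enough. An audit requests at most $C\Lambda h$ views from each member, and at most $C\Lambda A$ in total in expectation. Outside an event of probability $T^{-4}$ determined by the $U_i$, accurate measurements imply*

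$$V(\theta)/16-A\le\hat V(\theta)\le16V(\theta)+A\qquad(\theta\in\Theta_0).\tag{EC.6}$$

*Under (EC.6), passing implies $V(\hat\vartheta)\le16(\epsilon b|S|+3A)$. Failing implies $V(\theta)>\epsilon b|S|/32$ for all $\theta\in\Theta$.*

*Proof.* Member $i$ supplies at most $1+4C_1\Lambda\min\{h,\lambda/U_i\}$ views. Since $h/\lambda=\lambda|S|=\sqrt{h|S|}$, we have

$$\sum_i\mathbb E\min\{h,\lambda/U_i\}=\lambda|S|\big(1+\ln(h/\lambda)\big)\le\Lambda\sqrt{h|S|}.$$

This proves the bounds on views.

Fix $\theta\in\Theta_0$. Put $a_i=\Delta(\theta,\theta_i)$ and $\hat a_i=\Delta(\theta,\hat\theta_i)$, so that $|\hat a_i-a_i|\le(\tau_i+h^{-1/2})/2$. Define the nonrandom numbers

$$a_i^-=\tfrac12(a_i-h^{-1/2})_+,\qquad a_i^+=2a_i+h^{-1/2}.$$

If $\hat a_i\ge\tau_i$, then $\hat a_i\le a_i^+$. If $a_i^-\ge\tau_i$, then $\hat a_i\ge a_i^-$. The function $\psi_i$ is nondecreasing and vanishes below $\tau_i$, so

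$$\psi_i(a_i^-)\le\psi_i(\hat a_i)\le\psi_i(a_i^+).$$

For fixed $a\ge0$, the variable $\psi_i(a)$ has mean $a^2$. It is either deterministic or takes values in $\{0,1/\lambda\}$. Apply (EC.5) to $\lambda$ times the random terms of each bounding sum, with $u=C\Lambda$, and take a union bound over $\Theta_0$. Since $(a_i^-)^2\ge a_i^2/8-1/(4h)$ and $(a_i^+)^2\le8a_i^2+2/h$, we get

$$V/16-|S|/8-u\sqrt{h|S|}\le\hat V\le16V+4|S|+u\sqrt{h|S|}.$$

This gives (EC.6), and the claim about passing follows at once.

After a failure, $16V(\theta_0)>\epsilon b|S|+A$ for all $\theta_0\in\Theta_0$. Given $\theta\in\Theta$, its nearest net point satisfies $V(\theta_0)\le2V(\theta)+2L_0^2h|S|T^{-4}\le2V(\theta)+A/16$. The last claim follows. $\square$

The next lemma connects the policy to the linear program.

**Lemma 5.** *Suppose a group satisfies (EC.1) and (EC.6) and fails its audit in an epoch $h\le H$. Then every $H$-feasible $y$ satisfies*

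$$b|S|\le2\sum_{i\in S}b\,\mathbf 1\{h\Delta(\vartheta,\theta_i)^2>b\}+768\,\epsilon^{-1}y(S).$$

*Proof.* Let $S'=\{i\in S:h\Delta(\vartheta,\theta_i)^2\le b\}$. If $|S'|\le|S|/2$, the first term suffices. Otherwise some $i\in S'$ has $y_{j(i)}\le2y(S)/|S|$. If $y_{j(i)}>b/2$, then $b|S|\le4y(S)$, and we are done.

So assume $y_{j(i)}\le b/2$, and take any $k\in S$. By (1) and (EC.1),

$$\|\theta_i-\theta_k\|_{\theta_i}\le h^{-1/2}+b^{-1/2}\sqrt{b/h}=2h^{-1/2}.$$

Hence $W_H(\theta_i,\theta_k)\ge h\Delta(\theta_i,\theta_k)^2/4$. Also $\|\theta_i-\theta_k\|^2y_{j(i)}\le1/2$. Constraint (2) now gives

$$h\Delta(\theta_i,\theta_k)^2\le8\big(y_{j(i)}+y_{j(k)}\big),$$

which also holds trivially when $\Delta(\theta_i,\theta_k)=0$. Summing over $k$ yields $V(\theta_i)\le24y(S)$. By Lemma 4, $\epsilon b|S|<32V(\theta_i)\le768y(S)$. $\square$

## EC.2. Proof of Theorem 2

Fix product $i$ and condition on the arrivals, so that its number of views $T_i$ is fixed. Generate purchases by comparing purchase probabilities with independent uniform variables.

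Form a random seed from the policy's own randomness, the other products' labels and uniform variables, and all covariates except those of product $i$ at its views. This seed is independent of $j(i)$. The prices at the views of $i$ are then those of a randomized single-product policy with horizon $T_i$.

Let $\rho(\theta)$ be the regret of that policy under $\theta$. If $T_i\ge1$, Lemma 6 shows that $(C\rho(\theta^j))_j$ is $T_i$-feasible, so $\sum_jw_j\rho(\theta^j)\ge c\,\phi(T_i)$. Since $q_iT\ge1$, the Paley–Zygmund inequality gives $\mathbb P(T_i\ge q_iT/2)\ge1/8$. Now use (3) and sum over $i$. $\square$

**Lemma 6.** *Let $\rho(\theta)$ be the regret of a randomized single-product policy over $H\ge1$ views. If $\Delta(\theta,\vartheta)>0$, then*

$$\|\theta-\vartheta\|^2\rho(\theta)+\frac{\rho(\theta)+\rho(\vartheta)}{W_H(\theta,\vartheta)}\ge c.$$

*Proof.* Put $\delta=\|\theta-\vartheta\|$, $\ell=\|\theta-\vartheta\|_\theta$ and $h=\min\{H,\lceil\ell^{-2}\rceil\}$, with $h=H$ if $\ell=0$. We may assume $\delta^2\rho(\theta)\le1$.

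Let $P_\theta$ and $P_\vartheta$ be the laws of the seed and the first $h$ observations. The $t$-th price is $\hat p_t(x_t)$, where the function $\hat p_t$ is determined by the seed and the past. By the chain rule, A-2 and A-1,

$$\mathrm{KL}(P_\theta\|P_\vartheta)\le C\sum_{t\le h}\Big(\ell^2+\delta^2\,\mathbb E_\theta\|\hat p_t-p_\theta\|_{L^2(\nu)}^2\Big)\le C\big(h\ell^2+\delta^2\rho(\theta)\big)\le C.$$

We use the Bretagnolle–Huber inequality $\int\min(dP,dQ)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ (Tsybakov 2009, Lemma 2.6). It gives $\int\min(dP_\theta,dP_\vartheta)\ge c$. On every history,

$$\|\hat p_t-p_\theta\|_{L^2(\nu)}^2+\|\hat p_t-p_\vartheta\|_{L^2(\nu)}^2\ge\Delta(\theta,\vartheta)^2/2.$$

Integrate against $\min(dP_\theta,dP_\vartheta)$ and sum over $t\le h$. By A-1, $\rho(\theta)+\rho(\vartheta)\ge ch\Delta(\theta,\vartheta)^2\ge cW_H(\theta,\vartheta)$. $\square$

## EC.3. Proof of Theorem 3

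The upper bound follows from Theorem 1 and Lemma 8(a). Theorem 2 and Lemma 8(b) give $R^\pi(T)\ge c\sum_i\Psi(q_iT)$. It remains to obtain the second term of $\mathcal R$.

Condition on the assignment and the arrivals, and suppose cluster $j$ receives $H\ge1$ views. As in Section EC.2, its prices come from a single-product policy. The seed now includes the other cluster parameters, which are independent of $\theta^j$.

Take the set $Q$ of Lemma 7(b) with $h=H$ and $b=\sqrt H$. Lemma 6 gives $\rho(\theta)+\rho(\vartheta)\ge c\sqrt H$ on $Q$. For independent $\theta,\vartheta\sim f$, we obtain

$$cv\sqrt H\le\mathbb E\big[(\rho(\theta)+\rho(\vartheta))\mathbf 1_Q\big]\le Cv\,\mathbb E\rho(\theta).$$

So the cluster contributes regret at least $c\sqrt H$.

For a binomial variable $J$ with mean $a$, Hölder's inequality gives $a^3\le(\mathbb E\sqrt J)^2\,\mathbb EJ^2$. Together with Jensen's inequality and $\sqrt J\le J$, this yields

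$$\frac a{\sqrt{1+a}}\le\mathbb E\sqrt J\le\min\{a,\sqrt a\}.\tag{EC.7}$$

Given the assignment, the number of views of a nonempty cluster is binomial with mean $\tilde q_jT\ge1$. Hence $R^\pi(T)\ge c\,\mathbb E\sum_j\sqrt{\tilde q_jT}$. Averaging the two lower bounds completes the proof. $\square$

**Lemma 7.** *Let $1\le b\le\sqrt h$ and $v=b^{-1/2}h^{-(d+1)/2}$, and let $\theta,\vartheta\sim f$ be independent.*

*(a) With probability at most $Cv$, both $\|\theta-\vartheta\|\le b^{-1/2}$ and $\|\theta-\vartheta\|_\theta\le h^{-1/2}$ hold.*

*(b) Under Assumption B, there is $Q\subset\Theta^2$ with $\mathbb P(Q)\ge cv$, $\mathbb P(Q\mid\theta)\le Cv$ and $\mathbb P(Q\mid\vartheta)\le Cv$. On $Q$ we have $\|\theta-\vartheta\|^2\le1/b$, and $W_H(\theta,\vartheta)\ge ch/b$ for every $H\ge h$.*

*Proof.* (a) Fix $\theta$. The last coordinate of $\vartheta$ lies in an interval of length $2b^{-1/2}$. Given that coordinate, A-3 confines the other $d+1$ coordinates to a set of diameter $Ch^{-1/2}$. Since $f$ is bounded, the claim follows.

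(b) Write $\theta=(\alpha,\beta)$ and $\vartheta=(\tilde\alpha,\tilde\beta)$. At $p=p_\theta(x)$ and $\zeta=\alpha^\top x+\beta p$, the first-order condition reads $\beta=-\mu(\zeta)/(p\dot\mu(\zeta))$. It forces $p\ge c$, and its right side is Lipschitz in $(\zeta,p)$ on that range. The corresponding index $\tilde\zeta$ for $\vartheta$ satisfies

$$|\zeta-\tilde\zeta|\le|(\theta-\vartheta)^\top(x,p_\theta(x))|+C|p_\theta(x)-p_\vartheta(x)|.$$

Taking $L^2(\nu)$ norms, we get

$$|\beta-\tilde\beta|\le C\big(\Delta(\theta,\vartheta)+\|\theta-\vartheta\|_\theta\big).\tag{EC.8}$$

By A-1 and A-3, the map $g$ is bounded and Lipschitz. Let $\mathcal B$ be a ball on which $f\ge c$, and let $\mathcal B_0$ be the concentric ball of half the radius. For a small constant $r_0$, put $r=r_0b^{-1/2}$ and $\sigma=r_0^2h^{-1/2}$, so that $\sigma\le r^2$. Let $Q$ consist of the pairs with $\theta\in\mathcal B_0$ and

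$$\vartheta=\theta+t\,(g(\theta),-1)+(a,0),\qquad r\le t\le2r,\quad\|a\|\le\sigma.$$

For small $r_0$ we have $\vartheta\in\mathcal B$ and $\|\theta-\vartheta\|\le b^{-1/2}$. Assumption B gives $\|\theta-\vartheta\|_\theta\le\sqrt2\sigma\le h^{-1/2}$. By (EC.8), $\Delta(\theta,\vartheta)\ge r/C-\sqrt2r^2\ge cr$. Hence $W_H(\theta,\vartheta)\ge ch/b$.

For fixed $\theta\in\mathcal B_0$, the section of $Q$ has volume a constant multiple of $r\sigma^{d+1}$, which is of order $v$. This proves the first two probability bounds.

Now fix $\vartheta$ and $t$, which determines $\beta$. Two admissible values of $\alpha$ satisfy

$$\|\alpha_1-\alpha_2\|\le2\sigma+2r\,\mathrm{Lip}(g)\,\|\alpha_1-\alpha_2\|,$$

so they are within $4\sigma$ for small $r_0$. The section at $\vartheta$ therefore has volume at most $Cv$. $\square$

**Lemma 8.** *Let $H\ge1$.*

*(a) $\mathbb E\phi(H)\le C\log^4(mH)\,(1+\Psi(H))$.*

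*(b) Under Assumption B, $\mathbb E\phi(H)\ge c\Psi(H)$.*

*Proof.* (a) We construct a feasible $y$, starting with every coordinate equal to $L_0^2$. For an ordered pair $(j',k')$ appearing in (2), put

$$\delta=\|\theta^{j'}-\theta^{k'}\|,\qquad\ell=\|\theta^{j'}-\theta^{k'}\|_{\theta^{j'}},\qquad G=\delta^2\min\{H,\ell^{-2}\}.$$

Since $W_H(\theta^{j'},\theta^{k'})\le L_0^2G$, the constraint holds if $y_{j'}\ge L_0^2\min\{\delta^{-2},G\}$ or $y_{k'}\ge L_0^2G$. It is already satisfied when $\min\{\delta^{-2},G\}<1$.

Otherwise, let $b$ and $h/b$ be the largest powers of two not exceeding $\min\{\delta^{-2},G\}$ and $G$, respectively. Then $1\le b\le\sqrt h\le\sqrt H$ and

$$\delta\le b^{-1/2},\qquad\ell\le h^{-1/2}.\tag{EC.9}$$

It suffices to have $y_{j'}\ge2L_0^2b$ or $y_{k'}\ge2L_0^2h/b$.

For each power of two $j\le m$, let $I_j=[j,2j)\cap[m]$. Fix powers of two $(j,k,b,h)$ in the above ranges. Draw an edge $j'\to k'$ whenever $j'\in I_j$, $k'\in I_k$, $j'\ne k'$ and (EC.9) holds. By Lemma 7(a), each edge has probability at most $Cv$. There are two ways to cover these edges.

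- Add $2L_0^2b$ to every $y_{j'}$ with an outgoing edge. The expected cost is at most $Cjw_jb\min(1,kv)$.
- Add $2L_0^2h/b$ to every $y_{k'}$ with an incoming edge. The expected cost is at most $Ckw_k(h/b)\min(1,jv)$.

The cheaper way costs at most $CF(j,k,b,h)$. If $k\ge2$, then $F\le\Psi(H)$. If $k=1$, then $F\le bv\le1$. Doing this for all $O(\log^4(mH))$ quadruples produces a feasible $y$.

(b) Fix $(j,k,b,h)$ in the range defining $\Psi(H)$, and take $Q$ from Lemma 7(b). Draw an edge $j'\to k'$ whenever $j'\le j$, $k'\le k$, $j'\ne k'$ and $(\theta^{j'},\theta^{k'})\in Q$. Because $b/h\le1/b$, every feasible $y$ satisfies

$$y_{j'}/b+y_{k'}\,b/h\ge c\quad\text{on each edge.}\tag{EC.10}$$

Give each edge the weight

$$\xi_{j'k'}=\Big(\frac{\mathrm{outdeg}(j')}{w_jb}+\frac{\mathrm{indeg}(k')}{w_kh/b}\Big)^{-1}.$$

Multiply (EC.10) by these weights and sum over the edges. Since $w$ is nonincreasing,

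$$c\sum\xi_{j'k'}\le w_j\sum_{j'\le j}y_{j'}+w_k\sum_{k'\le k}y_{k'}\le2\sum_lw_ly_l.$$

Thus $\phi(H)\ge c\sum\xi_{j'k'}$.

There are at least $jk/2$ candidate pairs, and each is an edge with probability at least $cv$. Given that $j'\to k'$ is an edge, the two degrees have expectations at most $1+Ckv$ and $1+Cjv$, respectively. Jensen's inequality gives

$$\mathbb E\phi(H)\ge c\,jkv\,\min\Big\{\frac{w_jb}{1+kv},\frac{w_kh/b}{1+jv}\Big\}\ge cF(j,k,b,h).\qquad\square$$

## EC.4. Proofs of Corollaries 1 and 2

Here $\tilde q_jT=H|\mathcal N_j|$, and $|\mathcal N_j|$ is binomial with mean $nw_j$. By (EC.7), the second term of $\mathcal R$ has order

$$\sqrt H\sum_j\min\{nw_j,\sqrt{nw_j}\}.$$

In Corollary 1 this equals $\sqrt{mT}$. In Corollary 2, splitting the sum at $j=n^{1/s}$ gives $\tilde\Theta(n^{\max\{1/s,1/2\}}\sqrt H)$. It remains to compute $\Psi(H)$. In both cases $\Psi(H)\ge c$, so the additive $n$ in Theorem 3 is absorbed.

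**Equally likely clusters.** Since $h\ge b^2$,

$$F\le b\min\{1,mb^{-(2d+3)/2}\}\le\min\{m^{2/(2d+3)},\sqrt H\}.$$

Equality holds when $j=k=m$, $b$ equals the right side and $h=b^2$. This proves Corollary 1.

**Zipf weights, lower bound.** Up to constants we may take $w_j=j^{-s}$. We use three choices, each with $k=\max\{2,\lceil1/v\rceil\}\le m$.

- With $j=b=h=1$, we get $F\ge c$.
- With $j=k$, $h=H$ and $b=\sqrt H$, we get $F\ge cv^{s-1}b=cH^{1/2-(2d+3)(s-1)/4}$.
- For $d=0$ and $s\le2$, take $j=1$, $h=H$ and $b=H^{(2-s)/(4+s)}$. Then $F\ge c\min\{b,v^sH/b\}=cb$.

Thus $\Psi(H)\ge cH^\kappa$.

**Zipf weights, upper bound.** With $w_j=j^{-s}$, the function $F$ is nonincreasing in $s$, and $\kappa=0$ for $s\ge2$. So it suffices to treat $s\le2$.

Allow real $j,k\ge1$. Reducing either one to $1/v$, when it is larger, does not decrease $F$. We may therefore assume $j,k\le1/v$. For $a\in[1/s,1]$, bounding the minimum by a geometric mean gives

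$$F=jkv\min\{j^{-s}b,\,k^{-s}h/b\}\le j^{1-sa}\,k^{1-s(1-a)}\,v\,b^{2a-1}h^{1-a}\le v^{s(1-a)}b^{2a-1}h^{1-a}.\tag{EC.11}$$

The last step uses that the exponent of $j$ is nonpositive and the exponent of $k$ is nonnegative.

With $a=1/s$, the bound becomes

$$b^{(4-s-s^2)/(2s)}\;h^{(s-1)(1/s-(d+1)/2)}.$$

If $d\ge1$, it is nonincreasing in $h$. If $d=0$ and $s\le s^*$, it is nondecreasing in $b$. In both cases it is largest on $h=b^2$, where it equals $h^{1/2-(2d+3)(s-1)/4}\le H^\kappa$.

Finally, let $d=0$ and $s^*\le s\le2$. Then $a=(2+s)/(4+s)$ is at least $1/s$. With this choice the exponent of $b$ in (EC.11) vanishes, and $F\le h^{(2-s)/(4+s)}\le H^\kappa$. This proves Corollary 2. $\square$
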